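# A Short Proof of Asymptotic Optimality for Model Averaging in the Additive Model with Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the theorem of Liao, Wan, He and Zou that their two model average estimators for the nonparametric additive model are asymptotically optimal in squared error loss. The setting is theirs: a fixed design, independent homoscedastic errors with bounded moments of order $4G$, a mean vector of squared norm $O(n)$, model dimensions $O(n^{1/2})$, and a growth condition on the candidate risks. The established proof shows that loss and risk are equivalent uniformly in the weights, which requires estimates for all pairs of models. We replace that step by one tangent-plane inequality. The simpler argument also removes a factor equal to the number of models from the growth condition. Under their eigenvalue condition on the fitted values, we also recover their convergence rate for the weights in a few lines.

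*Key words and phrases:* Additive model, Asymptotic optimality, Convexity, Mallows criterion, Model averaging.

## 1. Introduction

An additive model (Stone, 1985) represents a regression function as a sum of univariate components. Fitting it by splines requires a choice of covariates, knots and degrees, and each choice gives a different least squares estimator. Frequentist model averaging (FMA) combines these estimators with data-driven weights. Liao et al. (2023) proposed two weight choice criteria for this purpose. Their main result, Theorem 1 of their paper, states that under either criterion the ratio of the attained loss to the smallest loss over all weights tends to one in probability.

Results of this type descend from the work of Li (1987) on model selection. Hansen (2007) treated Mallows averaging of nested models with discrete weights, and Wan et al. (2010) allowed non-nested models and continuous weights. Liao et al. (2023) proved their theorem by reducing it to the argument of Wan et al. (2010). That argument establishes four uniform limits over the weight simplex, and a fifth for the estimated variance. Two of them serve to show that the ratio of loss to risk tends uniformly to one. These two are quadratic in the weights, and are proved by union bounds over all $M^2$ pairs of the $M$ candidate models.

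Later work has changed the assumptions or the target. Zhang (2021) proved optimality in loss when $M^2$ is negligible relative to the optimal risk, which the conditions of Liao et al. (2023) do not imply in general. Bellec (2018) and Peng (2026) obtained oracle inequalities under Gaussian and sub-Gaussian errors respectively. The closest recent work is Peng (2025). Under fourth moments, he removed a factor $M$ from the condition of Wan et al. (2010) for optimality in *risk*. For optimality in *loss* with general candidate sets, he recorded the conditions of Wan et al. (2010) and Zhang (2021) as the mildest known.

The contribution of this article is to show that the uniform comparison of loss with risk is unnecessary. The criterion differs from the loss by an affine function of the weights, so the excess loss is controlled at the $M$ vertices of the simplex. This part is standard; see Wan et al. (2010). It remains only to bound the smallest loss from below. The loss is convex, so it lies above its tangent plane at the risk-optimal weight, and this plane is again controlled at the $M$ vertices. One moment estimate handles both affine functions. Since pairs of models never appear, the factor $M$ disappears for optimality in loss as well.

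Linearising a random convex objective at its population minimiser is a known device in stochastic programming; see, for example, Guigues et al. (2017). We are not aware of an earlier use of it for the present theorem. Our only non-elementary tool is the moment inequality of Whittle (1960), on which Wan et al. (2010) also rely, and we include a proof of it.

Section 2 gives the setup and the results, and Section 3 concludes. All proofs are in the appendices.

## 2. Model setup and the weight choice criteria

The data follow the additive model

$$Y=\sum_{j=1}^{d_0}g_j(X^{(j)})+e\equiv\mu+e, \tag{2.1}$$

where $Y\in\mathbb R^n$, the covariates $X^{(j)}$ are treated as fixed, and $e_1,\dots,e_n$ are independent with mean zero and fixed variance $\sigma^2>0$.

The $m^{th}$ candidate estimator is $\hat\mu_m=P_mY$, where $P_m$ is the orthogonal projection onto the column space of a spline basis matrix of rank $r_m$. The last model is the largest, so that $r_m\le r_M<n$, and $M$ may grow with $n$. No other property of splines is used. For $w\in\mathcal W=\{w\in[0,1]^M:\sum_mw_m=1\}$, put

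$$\hat\mu(w)=\sum_{m=1}^Mw_m\hat\mu_m,\qquad L(w)=\|\mu-\hat\mu(w)\|^2,\qquad R(w)=E\{L(w)\}.$$

Both criteria of Liao et al. (2023) have the form

$$\phi(w)=\|Y-\hat\mu(w)\|^2+2\hat\sigma_M^2\sum_{m=1}^Mw_m\pi_m,\qquad \hat\sigma_M^2=\frac{\|Y-\hat\mu_M\|^2}{n-r_M}. \tag{2.2}$$

Their AMA estimator takes $\pi_m=nr_m/(n-r_m)$, and their AMAH estimator takes the Mallows penalty $\pi_m=r_m$. We treat the two together, and let $\hat w$ be any minimiser of $\phi$ over $\mathcal W$.

Let $w^0$ be a non-random minimiser of $R$ over $\mathcal W$. It exists by compactness, and need not be unique or interior. Write

$$\xi_n=R(w^0),\qquad R_m=E\|\mu-\hat\mu_m\|^2,\qquad s_n=\Big(\sum_{m=1}^MR_m^G\Big)^{1/(2G)},$$

where $G\ge1$ is a fixed integer. The letter $C$ denotes constants that do not depend on $n$, $m$ or $i$. We use the following conditions, numbered to match Liao et al. (2023).

**Condition (C.1′).** $E(e_i^{4G})\le C$ for all $i$, and $s_n/\xi_n\to0$.

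**Condition (C.2).** $\|\mu\|^2\le Cn$.

**Condition (C.3).** $r_M^2\le Cn$.

Conditions (C.2) and (C.3) are theirs. Their Condition (C.1) has the same moment bound as (C.1′), and requires

$$M\xi_n^{-2G}\sum_{m=1}^MR_m^G=M(s_n/\xi_n)^{2G}\to0.$$

Hence (C.1) implies (C.1′), and the next result contains their Theorem 1 in full.

**Theorem 1.** *Suppose that Conditions (C.1′), (C.2) and (C.3) hold. Then, for both the AMA and AMAH estimators,*

$$\frac{L(\hat w)}{\inf_{w\in\mathcal W}L(w)}=1+O_p\Big(\frac{s_n}{\xi_n}\Big)\xrightarrow{p}1. \tag{2.3}$$

**Proof.** Given in Appendix A.2.

**Remark 1.** Suppose that $\max_mR_m=O(\xi_n)$. Then (C.1) amounts to $M=o(\xi_n^{G/2})$, whereas (C.1′) amounts to $M=o(\xi_n^G)$. For $G=1$, (C.1′) is the restriction on the candidate set in condition (3.6) of Peng (2025). Thus, given (C.2) and (C.3), his restriction for optimality in risk also yields optimality in loss.

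**Remark 2.** Theorem 1 does not supersede the condition $M^2/\xi_n\to0$ of Zhang (2021). For example, if $M$ is fixed, one candidate has risk of order $n$, and $\xi_n$ diverges more slowly than $n^{1/2}$, then that condition holds while (C.1) and (C.1′) both fail.

Liao et al. (2023) also bounded the distance from $\hat w$ to $w^0$. Let $\Lambda_1=(\hat\mu_1,\dots,\hat\mu_M)$. Their eigenvalue condition is as follows.

**Condition (C.4).** For some constants $0<\kappa_1<\kappa_2<\infty$, all eigenvalues of $\Lambda_1'\Lambda_1/n$ lie in $(\kappa_1,\kappa_2)$ with probability tending to one.

**Theorem 2.** *Suppose that Conditions (C.2) and (C.4) hold and $r_M/n\to0$. Then, for both estimators,*

$$\|\hat w-w^0\|=O_p\big\{(\xi_n+Mr_M)^{1/2}n^{-1/2}\big\}. \tag{2.4}$$

**Proof.** Given in Appendix A.3.

**Remark 3.** Theorem 2 of Liao et al. (2023) assumes in addition that $Mr_M=o(n^{2\delta}\xi_n)$ for some $\delta>0$. In that case (2.4) gives their rate $O_p(\xi_n^{1/2}n^{-1/2+\delta})$. We need neither their eigenvalue condition on the spline bases nor their assumption that $w^0$ is interior.

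## 3. Concluding remarks

Asymptotic optimality in loss requires an upper bound on the excess loss and a lower bound on the smallest loss. Under the conditions of Theorem 1, both follow from the concentration of $2M$ inner products. We have considered only independent data, and have not revisited the extensions to additive autoregression in Liao et al. (2023), where the projections depend on the errors.

## Appendices

### A.1 Lemma and its proof

Write $|U|_p=(E|U|^p)^{1/p}$, and let $\|A\|_F$ be the Frobenius norm. The lemma is due to Whittle (1960), and readers who know it can go directly to Appendix A.2. We derive it from a known martingale inequality (Rio, 2009), using the smoothness of the squared $L^p$ norm as in Pinelis (1994).

**Lemma 1.** *Let $p=2G$ and $E(e_i^{2p})\le C$ for all $i$. For any non-random vector $a$ and matrix $A$, the variable $Z=a'e+e'Ae$ satisfies*

$$|Z-EZ|_p^2\le C\big(\|a\|^2+\|A\|_F^2\big).$$

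**Proof of Lemma 1.** We first show that, for $U,V\in L^p$ with $E(V\mid U)=0$,

$$|U+V|_p^2\le|U|_p^2+(p-1)|V|_p^2. \tag{A.1}$$

This is trivial if $U=0$ almost surely. Otherwise $h(t)=E(U+tV)^p$ is a convex polynomial with $h'(0)=0$, so $h\ge h(0)>0$. The function $f=h^{2/p}$ has $f'(0)=0$. Since $2/p\le1$, differentiation and Hölder's inequality give

$$f''\le\tfrac2p\,h^{2/p-1}h''=2(p-1)\,h^{2/p-1}E\{(U+tV)^{p-2}V^2\}\le2(p-1)|V|_p^2.$$

Taylor's formula now yields (A.1). By induction, $|\sum_id_i|_p^2\le(p-1)\sum_i|d_i|_p^2$ for any martingale differences $d_i\in L^p$.

The variable $Z-EZ$ is the sum of the martingale differences

$$d_i=a_ie_i+A_{ii}(e_i^2-\sigma^2)+e_i\sum_{j<i}(A_{ij}+A_{ji})e_j.$$

The inner sum is independent of $e_i$, and applying the martingale inequality to it gives

$$|d_i|_p^2\le C\Big\{a_i^2+A_{ii}^2+\sum_{j<i}(A_{ij}^2+A_{ji}^2)\Big\}.$$

A second application, to $\sum_id_i$, proves the lemma. ∎

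### A.2 Proof of Theorem 1

Let $v_m=\mu-\hat\mu_m$, $v(w)=\sum_mw_mv_m$ and $u=v(w^0)$. Then $L(w)=\|v(w)\|^2$ and $E\|u\|^2=\xi_n$. Define

$$D=\max_{z\in\{e,u\}}\ \max_{m}\big|z'v_m-E(z'v_m)\big|,\qquad \Delta=\max_m\big|\hat\sigma_M^2\pi_m-\sigma^2r_m\big|.$$

Taking convex combinations, we have

$$\big|z'v(w)-E\{z'v(w)\}\big|\le D\quad\text{for }z\in\{e,u\}\text{ and all }w\in\mathcal W, \tag{A.2}$$

where the expectation is computed with $w$ held fixed.

**Step 1: the smallest loss.** For $w\in\mathcal W$, the function $t\mapsto E\|u+t\{v(w)-u\}\|^2$ is minimised over $[0,1]$ at $t=0$. Its derivative there is non-negative, which means that $E\{u'v(w)\}\ge\xi_n$. Expanding $\|v(w)-u\|^2\ge0$, and using (A.2) with $z=u$ at both $w$ and $w^0$, we obtain

$$L(w)\ge2u'v(w)-u'u\ge2(\xi_n-D)-(\xi_n+D)=\xi_n-3D. \tag{A.3}$$

**Step 2: the excess loss.** Since $Y-\hat\mu(w)=e+v(w)$ and $E(e'v_m)=-\sigma^2r_m$,

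$$\phi(w)-\|e\|^2-L(w)=2\sum_mw_m\big[\{e'v_m-E(e'v_m)\}+(\hat\sigma_M^2\pi_m-\sigma^2r_m)\big].$$

The right-hand side is at most $2(D+\Delta)$ in absolute value. Thus $\phi(\hat w)\le\phi(w)$ implies $L(\hat w)\le L(w)+4(D+\Delta)$ for every $w\in\mathcal W$. Together with (A.3), this gives

$$1\le\frac{L(\hat w)}{\inf_{w\in\mathcal W}L(w)}\le1+\frac{4(D+\Delta)}{\xi_n-3D}\qquad\text{whenever }3D<\xi_n. \tag{A.4}$$

As $s_n/\xi_n\to0$, it remains to show that $D$ and $\Delta$ are $O_p(s_n)$.

**Step 3: the bound on $D$.** Write $v_m=b_m-P_me$ with $b_m=(I-P_m)\mu$, so that $R_m=\|b_m\|^2+\sigma^2r_m$. Each $z\in\{e,u\}$ has the form $b-Qe$. For $z=e$ take $b=0$ and $Q=-I$, and for $z=u$ take $b=Eu$ and $Q=\sum_mw_m^0P_m$. In both cases $Q$ is symmetric with operator norm at most one, and $\|b\|^2\le\xi_n\le R_m$. Therefore

$$z'v_m=b'b_m-(P_mb+Qb_m)'e+e'QP_me,$$

with $\|P_mb+Qb_m\|^2\le4R_m$ and $\|QP_m\|_F^2\le r_m\le R_m/\sigma^2$. Bounding the maximum by a sum and applying Lemma 1, we get

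$$E(D^{2G})\le C\sum_mR_m^G=Cs_n^{2G}. \tag{A.5}$$

**Step 4: the bound on $\Delta$.** We have $\xi_n\le R_M\le s_n^2$, so $1/s_n\le s_n/\xi_n\to0$. Take $n$ large enough that $s_n\ge1$ and, by (C.3), $r_M\le n/2$. For either penalty, (C.3) then gives $\pi_m\le Cn^{1/2}$ and $0\le\pi_m-r_m\le2r_M^2/n\le C$. Hence

$$\Delta\le Cn^{1/2}|\hat\sigma_M^2-\sigma^2|+C. \tag{A.6}$$

Moreover,

$$(n-r_M)(\hat\sigma_M^2-\sigma^2)=(\|e\|^2-n\sigma^2)+2e'v_M+(\|v_M\|^2+\sigma^2r_M).$$

Because $\mathrm{Var}(\|e\|^2)\le Cn$, the Cauchy–Schwarz inequality shows that the first two terms have expected absolute values at most $Cn^{1/2}$ and $2\sigma(nR_M)^{1/2}$. The third is non-negative with mean at most $2R_M$. Now $R_M\le s_n^2$, and $R_M\le Cn$ by (C.2), so each of these three bounds is at most $Cn^{1/2}s_n$. It follows that $E|\hat\sigma_M^2-\sigma^2|\le Cn^{-1/2}s_n$, and (A.6) gives

$$E\Delta\le Cs_n. \tag{A.7}$$

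By (A.5), (A.7) and Markov's inequality, $D+\Delta=O_p(s_n)=o_p(\xi_n)$. Substituting this into (A.4) proves (2.3). ∎

### A.3 Proof of Theorem 2

Let $x=\hat w-w^0$, $\pi=(\pi_1,\dots,\pi_M)'$ and $u=\mu-\hat\mu(w^0)$. Since $Y-\hat\mu(\hat w)=e+u-\Lambda_1x$, the inequality $\phi(\hat w)\le\phi(w^0)$ reads

$$\|\Lambda_1x\|^2\le2x'(\Lambda_1'u+\Lambda_1'e-\hat\sigma_M^2\pi).$$

On the event in (C.4), the Cauchy–Schwarz inequality therefore gives

$$\tfrac12\kappa_1n\|x\|\le(\kappa_2n)^{1/2}\|u\|+\|\Lambda_1'e\|+\hat\sigma_M^2\|\pi\|. \tag{A.8}$$

We have $E\|u\|^2=\xi_n$, $E\sum_m\|P_me\|^2\le\sigma^2Mr_M$ and, by (C.2), $E\|Y\|^2\le Cn$. Thus $\|u\|=O_p(\xi_n^{1/2})$ and

$$\|\Lambda_1'e\|^2=\sum_m(Y'P_me)^2\le\|Y\|^2\sum_m\|P_me\|^2=O_p(nMr_M).$$

Finally, once $r_M\le n/2$, we have $\hat\sigma_M^2\le2\|Y\|^2/n=O_p(1)$ and $\|\pi\|^2\le4Mr_M^2\le2nMr_M$. Substituting these bounds into (A.8) proves (2.4). ∎
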